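\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DRO}{\mathrm{DRO}}
\newcommand{\Rad}{\mathcal{R}_N}
\newcommand{\F}{\mathcal{F}}

\title{Short Proofs for Distributionally Robust Policy Evaluation\\ and Learning with Continuous Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy chosen from observational data may be deployed on a population other than the one that produced the data. For continuous treatments, Leung, Huang, Li and Wu (2025) estimate the worst-case value of a policy over a Kullback--Leibler ball by kernel inverse probability weighting. Their main guarantees are a central limit theorem for this estimator and a regret bound for its maximizer. We give short proofs of both. The central limit theorem follows from scalar limit theorems and one tangent-line inequality, with no weak convergence in function spaces. The regret bound follows from a single weighted distribution function. We recover its original constants under a lower bound on the outcome density, which the original proof uses without listing it. An example shows that those constants are false without this hypothesis, and we prove that the bound then holds with a different explicit constant.
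\end{abstract}

\section{Introduction}

A dosing rule fitted to one group of patients may serve another group poorly. Distributionally robust optimization (DRO) guards against this by scoring a policy under the least favorable distribution near the training distribution. When the treatment is continuous, the logged treatment almost never equals the recommended one, so nearby observations must be pooled. \citet{leung25} do this with a kernel version of inverse probability weighting (IPW).

Their proof of asymptotic normality treats the dual objective as a random continuous function. It uses a functional central limit theorem, Danskin's theorem, Hadamard differentiability and two applications of the functional delta method. Their regret proof passes through an empirical distribution of unobserved outcomes, and needs an extra hypothesis to return to the observed ones.

These steps can be avoided. The estimator is a fixed functional of a weighted empirical law of the observed outcomes, and this functional is the maximum of a concave function of one variable. Our contributions are the following.
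\begin{enumerate}
\item We prove the asymptotic normality theorem (Theorem~\ref{thm:Q}), with the same bias, variance and range of bandwidths. By concavity, it is enough to look at the empirical dual objective at fixed points.
\item We prove the regret bound (Theorem~\ref{thm:regret} and Corollary~\ref{cor:cover}) from the observed outcomes alone. The extra hypothesis disappears, as does one of the two Rademacher complexities.
\item We settle the role of a lower bound on the outcome density. With it, the original constants hold. Without it they can fail (Proposition~\ref{prop:example}), but the bound survives with another constant.
\end{enumerate}
No result of \citet{leung25} is used in the proofs.

\subsection{Literature Review}

The kernel IPW estimator and its bias and variance calculation come from \citet{kz18}; our Theorem~\ref{thm:W} is a calculation of that standard kind. The robust formulation for finitely many treatments is due to \citet{si23}. The comparison in Lemma~\ref{lem:stable}(ii) is their quantile argument, written with distribution functions.

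\citet{kallus22} obtain asymptotic normality for a doubly robust estimator by solving a four-dimensional moment equation. \citet{xu26} carry this approach to continuous prices, where they also obtain faster regret rates. We use the same two exponential moments as these papers, but need neither the joint system nor a convergence rate for the estimated dual variable. For policy learning, \citet{kallus22} and \citet{leung26} assume that the optimal dual variable is bounded away from zero over the policy class. In the present setting, Lemma~\ref{lem:dual} derives this from an upper bound on the density.

Several other ideas are borrowed. That an empirical optimal value agrees to first order with the empirical objective at the true optimizer is classical \citep{shapiro91}. Using convexity in place of uniform convergence is the method of \citet{hp93}. Controlling a risk functional through an estimated distribution function is the approach of \citet{huang21}, applied to policy learning by \citet{wan26}. Sorting the sample to handle thresholds appears in \citet{leqi22}.

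\section{Background}

\subsection{Notations and Assumptions}

We observe i.i.d.\ copies $(X_i,A_i,Y_i)_{i=1}^N$ of covariates $X$, a treatment $A\in\mathcal A\subset\mathbb R$ and an outcome $Y$. The outcome and the potential outcomes $Y(a)$ lie in $[0,M]$. The underlying law is $\mathbb P_0$, with conditional densities $f_0(a|x)$ and $f_0(y|a,x)$, the first of which is known. Policies $\pi$ belong to a class $\Pi$, and $K_h(u)=K(u/h)/h$ for a kernel $K$.

\begin{assumption}[Consistency and unconfoundedness]\label{a:causal}
$Y=Y(A)$, and for each $a$, $Y(a)$ is independent of $A$ given $X$.
\end{assumption}
\begin{assumption}[Positivity]
$f_0(a|x)\ge\epsilon>0$ for all $a\in\mathcal A$ and all $x$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a:smooth}
$f_0(a|x)$ is continuous in $a$. The density $f_0(y|a,x)$ is twice differentiable in $a$, with $f_0(y|a,x)\le L$ and $|\partial^2_{aa}f_0(y|a,x)|\le L_2$.
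\end{assumption}
\begin{assumption}[Kernel and boundary]\label{a:kernel}
$K$ is a symmetric probability density with $K\le M_K$ and $\mu_2=\int u^2K(u)\,du<\infty$. For some $\tau>0$, $[\pi(x)-\tau,\pi(x)+\tau]\subset\mathcal A$ for all $x$ and $\pi\in\Pi$.
\end{assumption}

The first two assumptions are those of \citet{leung25}. They ask for three derivatives with uniform bounds, which is more than Assumption~\ref{a:smooth}. Assumption~\ref{a:kernel} spells out conventions of their proofs, which treat the weights as nonnegative and integrate the kernel over the whole line. Some such conventions are necessary: a signed kernel can make the argument of the logarithm below negative, and a policy on the boundary of $\mathcal A$ generally has bias of order $h$. All four assumptions are in force throughout. As usual, suprema over $\Pi$ are taken to be measurable and the maximizing policies to exist.

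\subsection{Problem Setup}

Fix $\eta>0$. The robust value of a policy is
\[
Q_\DRO(\pi)=\inf\bigl\{\E_{\mathbb P}[Y(\pi(X))]:\ \mathrm{KL}(\mathbb P\|\mathbb P_0)\le\eta\bigr\}.
\]
Let $P_\pi$ be the law of $Y(\pi(X))$ under $\mathbb P_0$. By Assumption~\ref{a:causal}, $f_0(\cdot|a,x)$ is the conditional density of $Y(a)$ given $X=x$. Hence $P_\pi$ has density $p_\pi(y)=\E[f_0(y|\pi(X),X)]\le L$.

For a law $P$ on $[0,M]$, write $Pg=\int g\,dP$, put $g_\alpha(y)=e^{-y/\alpha}$, and define
\[
\phi_P(\alpha)=-\alpha\log Pg_\alpha-\alpha\eta,\qquad \rho(P)=\sup_{\alpha>0}\phi_P(\alpha).
\]
Allowing $\alpha=0$, as a limit, does not change the supremum. The duality formula of \citet{hh13} states that $Q_\DRO(\pi)=\rho(P_\pi)$. We recall its proof after Lemma~\ref{lem:dual}.

\section{Distributionally Robust Policy Evaluation}

\subsection{The Estimation of $Q_\DRO(\pi)$}

The kernel IPW weight is
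\[
w_\pi=\frac{K_h(\pi(X)-A)}{f_0(A|X)}\in[0,b],\qquad b=\frac{M_K}{h\epsilon}.
\]
With $w_{\pi,i}$ its value on the $i$th observation, set
\[
S_\pi=\frac1N\sum_{i=1}^N w_{\pi,i},\qquad
\hat P_\pi=\frac1{NS_\pi}\sum_{i=1}^N w_{\pi,i}\,\delta_{Y_i},\qquad
\hat Q^h_\DRO(\pi)=\rho(\hat P_\pi).
\]
If $S_\pi=0$, let $\hat P_\pi=\delta_0$. This is the estimator of \citet{leung25}, whose $\hat W_N^h(\pi,\alpha)$ is $\hat P_\pi g_\alpha$.

\subsection{The Statistical Property of $\hat Q^h_\DRO(\pi)$}

Fix $\pi$. For a bounded measurable function $g$ on $[0,M]$, define
\begin{align*}
B(g)&=\frac{\mu_2}{2}\,\E\int_0^M g(y)\,\partial^2_{aa}f_0(y|\pi(X),X)\,dy,\\
V(g)&=\Bigl(\int K(u)^2du\Bigr)\,\E\left[\frac{\{g(Y(\pi(X)))-P_\pi g\}^2}{f_0(\pi(X)|X)}\right].
\end{align*}
For $g=g_\alpha$ these are the quantities $B_\pi(\alpha)$ and $\mathbb V_\pi(\alpha)$ of \citet{leung25}: cancel the conditional density in their bias, and expand the square in $V$.

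\begin{theorem}\label{thm:W}
Let $N\to\infty$ and $h\to0$, with $Nh\to\infty$ and $Nh^5$ bounded. For every bounded measurable $g$,
\[
\sqrt{Nh}\,\bigl(\hat P_\pi g-P_\pi g-B(g)h^2\bigr)\xrightarrow{d}\mathcal N(0,V(g)).
\]
\end{theorem}

The case $g=g_\alpha$ is their Theorem~1. The next result is their Theorem~2.

\begin{theorem}\label{thm:Q}
The function $\phi_{P_\pi}$ has a unique maximizer $\alpha_*\in(0,\infty)$. Put $W=P_\pi g_{\alpha_*}$. Under the conditions of Theorem~\ref{thm:W},
\[
\sqrt{Nh}\left(\hat Q^h_\DRO(\pi)-Q_\DRO(\pi)+\frac{\alpha_*B(g_{\alpha_*})}{W}h^2\right)
\xrightarrow{d}\mathcal N\left(0,\frac{\alpha_*^2V(g_{\alpha_*})}{W^2}\right).
\]
\end{theorem}

The reason is that a concave function lies below its tangent. What the estimator gains by moving away from $\alpha_*$ is at most the empirical slope at $\alpha_*$ times the distance moved. The slope has order $(Nh)^{-1/2}$ and the distance tends to zero, so the gain is negligible.

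\section{Distributionally Robust Policy Learning}

\subsection{The Estimation of $\pi^*_\DRO$}

Let $\pi^*=\pi^*_\DRO$ maximize $Q_\DRO$ over $\Pi$, and let $\hat\pi=\hat\pi^h_\DRO$ be any maximizer of $\hat Q^h_\DRO$. The regret is
\[
R_\DRO(\hat\pi)=Q_\DRO(\pi^*)-Q_\DRO(\hat\pi).
\]

\subsection{The Statistical Property of $\hat\pi^h_\DRO$}

For independent uniform signs $\sigma_i$ and observations $Z_i$, the Rademacher complexity of a class $\F$ is $\Rad(\F)=\E\sup_{f\in\F}|N^{-1}\sum_i\sigma_if(Z_i)|$. Let $\F_\Pi=\{w_\pi:\pi\in\Pi\}$.

\begin{theorem}\label{thm:regret}
Choose $\Gamma$ in either of the following ways:
\begin{enumerate}
\item[(i)] $\Gamma=3M\exp(2LMe^{1+\eta})$, with no further hypothesis;
\item[(ii)] $\Gamma=1/c$, provided that $p_\pi\ge c>0$ on $[0,M]$ for all $\pi\in\Pi$.
\end{enumerate}
For all $N\ge1$, $h>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
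\begin{equation}\label{eq:ours}
R_\DRO(\hat\pi)\le\Gamma\left\{8\Rad(\F_\Pi)+\frac{4\sqrt2M_K\sqrt{\log(2/\delta)}}{h\epsilon\sqrt N}\right\}+Ch^2.
\end{equation}
Here $C=4\Gamma C_0+144M\epsilon^2/M_K^2$ and $C_0=\frac{\mu_2}{2}\max(L_2M,4/\tau^2)$.
\end{theorem}

Theorem~3 of \citet{leung25} asserts the bound
\begin{equation}\label{eq:theirs}
R_\DRO(\hat\pi)\le\frac4\epsilon\Rad(\F_{\Pi,x})+\frac4\epsilon\Rad(\F_\Pi)
+\frac{4\sqrt2M_K\sqrt{\log(2/\delta)}}{h\epsilon^2\sqrt N}+O(h^2),
\end{equation}
where $\F_{\Pi,x}=\{w_\pi\mathbf 1_{\{Y(\pi(X))\le x\}}:\pi\in\Pi,\ x\in[0,M]\}$. Taking $x=M$ shows that $\F_\Pi\subset\F_{\Pi,x}$. So \eqref{eq:ours} with $c=\epsilon$ implies \eqref{eq:theirs}, with the same constants.

The condition $p_\pi\ge\epsilon$ is not listed in their theorem, but the step marked $\ddagger$ in their proof uses it. Their appendix also assumes that the empirical robust values computed from observed and from counterfactual outcomes differ by $o(h)$, uniformly over $\Pi$. We do not need this second condition. The first cannot simply be omitted.

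\begin{proposition}\label{prop:example}
There are a model and a policy class that satisfy Assumptions~\ref{a:causal}--\ref{a:kernel}, and the $o(h)$ condition, for which the following holds. For every sample some empirical maximizer has regret at least $20$, while the right side of \eqref{eq:theirs} is at most $16+o(1)$ for fixed $\delta$ and $h=N^{-1/5}$.
\end{proposition}

Finally, let $\mathfrak N(t,\Pi)$ be the covering number of $\Pi$ at radius $t$ in the empirical $L_2$ norm.

\begin{corollary}\label{cor:cover}
Suppose that $K$ is $L_K$-Lipschitz and that $\kappa=\E\int_0^{2M_Kh/L_K}\sqrt{\log\mathfrak N(t,\Pi)}\,dt$ is finite. With $\Gamma$ and $C$ as in Theorem~\ref{thm:regret}, with probability at least $1-\delta$,
\[
R_\DRO(\hat\pi)\le\Gamma\left\{\frac{192L_K\kappa}{\sqrt Nh^2\epsilon}
+\frac{M_K\bigl(8+4\sqrt{2\log(2/\delta)}\bigr)}{\sqrt Nh\epsilon}\right\}+Ch^2.
\]
\end{corollary}
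For $\Gamma=1/\epsilon$ this implies Corollary~4 of \citet{leung25}.

\section{Conclusion, Limitation and Future Work}

\paragraph{Conclusion.} Both guarantees for the kernel IPW estimator follow from one second-difference estimate for the kernel and elementary properties of the concave dual objective. The regret bound needs no lower bound on the outcome density, except to obtain its original constant.

\paragraph{Future Work and Limitations.} We have not tried to improve the rate of the regret bound. The constant in Theorem~\ref{thm:regret}(i) is doubly exponential in $\eta$. Estimated propensities and policies that reach the boundary of $\mathcal A$ are not treated.

\appendix
\section{Proofs}

\subsection{Auxiliary Results}

Theorems~\ref{thm:W} and~\ref{thm:Q} use only the first two lemmas.

\subsubsection*{Auxiliary Result 1: The kernel bias}

\begin{lemma}\label{lem:bias}
For $\pi\in\Pi$, bounded measurable $g$ and all $h>0$,
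\[
\bigl|\E[w_\pi g(Y)]-P_\pi g\bigr|\le C_0\|g\|_\infty h^2 .
\]
As $h\to0$, $\E[w_\pi g(Y)]-P_\pi g=B(g)h^2+o(h^2)$. Also $B(1)=0$ and $\E w_\pi^2\le b$.
\end{lemma}

\begin{proof}
Put $m_g(a,x)=\int g(y)f_0(y|a,x)\,dy$ for $a\in\mathcal A$, and $m_g=0$ otherwise. Let $\gamma(t)=\E[m_g(\pi(X)+t,X)]$, so that $\gamma(0)=P_\pi g$ and $|\gamma|\le\|g\|_\infty$. Integrating over $A$ cancels $f_0(A|X)$ and gives $\E[w_\pi g(Y)]=\int K(u)\gamma(hu)\,du$. Since $K$ is symmetric,
\[
\E[w_\pi g(Y)]-P_\pi g=\frac12\int K(u)\Delta(hu)\,du,\qquad \Delta(t)=\gamma(t)+\gamma(-t)-2\gamma(0).
\]
For $|t|<\tau$, Taylor's theorem gives $|\Delta(t)|\le L_2M\|g\|_\infty t^2$. For $|t|\ge\tau$, we have $|\Delta(t)|\le4\|g\|_\infty t^2/\tau^2$. This proves the bound.

Dominated convergence gives $\Delta(t)/t^2\to2B(g)/\mu_2$ as $t\to0$, and then gives the expansion. For $g=1$, $\Delta$ vanishes near zero, so $B(1)=0$. Finally $\E w_\pi\le1$, whence $\E w_\pi^2\le b$.
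\end{proof}

\subsubsection*{Auxiliary Result 2: The dual objective}

\begin{lemma}\label{lem:dual}
For every law $P$ on $[0,M]$, the function $\phi_P$ is smooth and concave on $(0,\infty)$. If $P$ has a density bounded by $L$, then $\phi_P''<0$, and $\phi_P$ has a unique maximizer $\alpha_*$, which satisfies
\[
\alpha_*\ge\alpha_0:=e^{-1-\eta}/L.
\]
\end{lemma}

\begin{proof}
Let $z=g_\alpha/Pg_\alpha$, a probability density with respect to $P$. Differentiation gives
\begin{equation}\label{eq:deriv}
\phi_P'(\alpha)=-\log Pg_\alpha-\frac{P(yg_\alpha)}{\alpha\,Pg_\alpha}-\eta=\int z\log z\,dP-\eta,
\qquad
\phi_P''(\alpha)=-\frac{\operatorname{Var}_{z\,dP}(y)}{\alpha^3}.
\end{equation}
So $\phi_P$ is concave, and $\phi_P'(\alpha)\to-\eta<0$ as $\alpha\to\infty$.

If $P$ has a density bounded by $L$, the variance is positive. Substitute $v=L\alpha z(y)$, for which $|dv|=Lz\,dy$:
\[
-\log(L\alpha)-\eta-\phi_P'(\alpha)=\int\log(1/v)\,z\,dP\le\int_0^1\log(1/v)\,dv=1.
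\]
Thus $\phi_P'(\alpha)\ge\log(\alpha_0/\alpha)$. Hence $\phi_P'$ has a unique zero, and this zero is at least $\alpha_0$.
\end{proof}

This also verifies the duality formula. If $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\eta$, Jensen's inequality gives $\E_{\mathbb P}[Y(\pi(X))]\ge\phi_{P_\pi}(\alpha)$ for every $\alpha$. At $\alpha=\alpha_*$, the law $z(Y(\pi(X)))\,d\mathbb P_0$ has divergence $\eta$ and attains equality, by \eqref{eq:deriv}.

\subsubsection*{Auxiliary Result 3: Stability of the robust value}

\begin{lemma}\label{lem:stable}
Let $P$ and $\tilde P$ be laws on $[0,M]$ with distribution functions $F$ and $\tilde F$, and put $D=\|\tilde F-F\|_\infty$. Then $|\rho(\tilde P)-\rho(P)|\le\Gamma D$ in each of these cases:
\begin{enumerate}
\item[(i)] $P$ has a density bounded by $L$, and $\Gamma=3Me^{2M/\alpha_0}=3M\exp(2LMe^{1+\eta})$;
\item[(ii)] $P$ has a density that is at least $c$ on $[0,M]$, and $\Gamma=1/c$.
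\end{enumerate}
\end{lemma}

\begin{proof}
(i) Integration by parts gives $|\tilde Pg_\alpha-Pg_\alpha|\le DM/\alpha$, and both integrals are at least $e^{-M/\alpha}$. Therefore
\[
|\phi_{\tilde P}(\alpha)-\phi_P(\alpha)|\le Me^{M/\alpha}D\le\Gamma D/3\qquad\text{for }\alpha\ge\alpha_0/2.
\]
At the maximizer $\alpha_*\ge\alpha_0$ of $\phi_P$, this gives $\rho(\tilde P)\ge\phi_{\tilde P}(\alpha_*)\ge\rho(P)-\Gamma D/3$. For any $\alpha>0$, the midpoint of $\alpha$ and $\alpha_*$ is at least $\alpha_0/2$. By concavity,
\[
\phi_{\tilde P}(\alpha)\le2\phi_{\tilde P}\Bigl(\frac{\alpha+\alpha_*}2\Bigr)-\phi_{\tilde P}(\alpha_*)\le\rho(P)+\Gamma D.
\]

(ii) Put $s=D/c$. On each subinterval of $[0,M]$ of length $s$, the function $F$ increases by at least $D$. Hence $F(y-s)\le\tilde F(y)\le F(y+s)$ for all real $y$; each inequality is trivial when its interval leaves $[0,M]$. So $\tilde P$ lies stochastically between the translates of $P$ by $-s$ and $s$. As $g_\alpha$ is decreasing, $e^{-s/\alpha}\le\tilde Pg_\alpha/Pg_\alpha\le e^{s/\alpha}$. That is, $|\phi_{\tilde P}-\phi_P|\le s$ everywhere.
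\end{proof}

\subsection{Proofs of results in the main paper}

\subsubsection*{Proof of Theorem~\ref{thm:W}}

Put $\bar g=g-P_\pi g$ and $\xi_i=w_{\pi,i}\,\bar g(Y_i)$. Then
\[
S_\pi(\hat P_\pi g-P_\pi g)=\frac1N\sum_{i=1}^N\xi_i .
\]
By Lemma~\ref{lem:bias}, $\E\xi_1=B(g)h^2+o(h^2)$. The same substitution as in that lemma, followed by dominated convergence, gives
\[
h\,\E\xi_1^2=\int K(u)^2\,\E\left[\frac{m_{\bar g^2}(\pi(X)+hu,X)}{f_0(\pi(X)+hu\,|\,X)}\right]du\longrightarrow V(g),
\]
where the ratio is read as zero outside $\mathcal A$. The variables $\sqrt{h/N}\,(\xi_i-\E\xi_i)$ are bounded by a constant times $(Nh)^{-1/2}\to0$. Lindeberg's theorem and the boundedness of $Nh^5$ therefore give
\[
\sqrt{Nh}\,\Bigl(\frac1N\sum_i\xi_i-B(g)h^2\Bigr)\xrightarrow{d}\mathcal N(0,V(g)).
\]
Lemma~\ref{lem:bias} also gives $\E S_\pi\to1$ and $\operatorname{Var}S_\pi\le b/N\to0$. So $S_\pi\to1$ in probability, and Slutsky's theorem finishes the proof, again because $Nh^5$ is bounded.\qed

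\subsubsection*{Proof of Theorem~\ref{thm:Q}}

Write $\phi=\phi_{P_\pi}$, $\hat\phi=\phi_{\hat P_\pi}$ and $r_N=(Nh)^{-1/2}$, so that $h^2=O(r_N)$. Lemma~\ref{lem:dual} provides $\alpha_*$. By \eqref{eq:deriv}, $\phi_P'(\alpha)$ is a smooth function of the two numbers $Pg_\alpha$ and $P(yg_\alpha)$. Theorem~\ref{thm:W} thus gives
\[
\hat\phi'(\alpha)=\phi'(\alpha)+O_P(r_N)\qquad\text{for each fixed }\alpha>0.
\]

Fix $t\in(0,\alpha_*)$. We have $\phi'(\alpha_*-t)>0>\phi'(\alpha_*+t)$, so the same inequalities hold for $\hat\phi'$ with probability tending to one. On that event the concave function $\hat\phi$ attains its maximum within $t$ of $\alpha_*$. Since it lies below its tangent at $\alpha_*$,
\[
0\le\hat Q^h_\DRO(\pi)-\hat\phi(\alpha_*)\le t\,|\hat\phi'(\alpha_*)|.
\]
Now $\hat\phi'(\alpha_*)=O_P(r_N)$ because $\phi'(\alpha_*)=0$, and $t$ is arbitrary. Hence $\hat Q^h_\DRO(\pi)=\hat\phi(\alpha_*)+o_P(r_N)$, and
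\[
\hat Q^h_\DRO(\pi)-Q_\DRO(\pi)=-\alpha_*\log\frac{\hat P_\pi g_{\alpha_*}}{W}+o_P(r_N)
=-\frac{\alpha_*}{W}\bigl(\hat P_\pi g_{\alpha_*}-W\bigr)+o_P(r_N).
\]
Apply Theorem~\ref{thm:W} with $g=g_{\alpha_*}$.\qed

\subsubsection*{Proof of Theorem~\ref{thm:regret}}

We use three textbook inequalities.
\begin{itemize}
\item \emph{Symmetrization} \citep[Lemma~6.3]{lt91}: $\E\sup_{f\in\F}|N^{-1}\sum_if(Z_i)-\E f|\le2\Rad(\F)$.
\item \emph{L\'evy's inequality} \citep[Proposition~2.3]{lt91}: for fixed vectors $v_i$ in a normed space, $\E\max_{k\le N}\|\sum_{i\le k}\sigma_iv_i\|\le2\E\|\sum_{i\le N}\sigma_iv_i\|$.
\item \emph{Bounded differences} \citep{mcd89}: if changing one of $N$ independent observations changes $T$ by at most $d$, then $T\le\E T+d\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.
\end{itemize}
If $b<12$, then $R_\DRO(\hat\pi)\le M\le144M\epsilon^2h^2/M_K^2$ and there is nothing to prove. Assume $b\ge12$.

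Let $F_\pi$ and $\hat F_\pi$ be the distribution functions of $P_\pi$ and $\hat P_\pi$, and put
\[
G_\pi(y)=\frac1N\sum_iw_{\pi,i}\mathbf 1_{\{Y_i\le y\}}=S_\pi\hat F_\pi(y),\qquad D_\pi=\|G_\pi-\E G_\pi\|_\infty .
\]
We have $\hat F_\pi-F_\pi=(G_\pi-F_\pi)+(1-S_\pi)\hat F_\pi$ and $1-S_\pi=F_\pi(M)-G_\pi(M)$. With Lemma~\ref{lem:bias}, this gives
\[
\|\hat F_\pi-F_\pi\|_\infty\le2\|G_\pi-F_\pi\|_\infty\le2D_\pi+2C_0h^2 .
\]
Since $\rho(\hat P_{\hat\pi})\ge\rho(\hat P_{\pi^*})$, Lemma~\ref{lem:stable} applied at $\pi^*$ and at $\hat\pi$ yields
\begin{equation}\label{eq:reduce}
R_\DRO(\hat\pi)\le2\Gamma T+4\Gamma C_0h^2,\qquad T=D_{\pi^*}+\sup_{\pi\in\Pi}D_\pi .
\end{equation}

To bound $\E T$, symmetrize, condition on the data, and sort the sample by $Y_i$. The order does not depend on $\pi$, and each set $\{i:Y_i\le y\}$ becomes an initial segment. L\'evy's inequality for the vectors $(w_{\pi,i})_{\pi\in\Pi}$, in the supremum norm, gives
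\[
\E\sup_{\pi}D_\pi\le2\,\E\max_{k\le N}\sup_\pi\Bigl|\frac1N\sum_{i\le k}\sigma_iw_{\pi,i}\Bigr|\le4\Rad(\F_\Pi).
\]
The same argument for the single policy $\pi^*$ gives $\E D_{\pi^*}\le4\sqrt{\E w_{\pi^*}^2/N}\le4\sqrt{b/N}$.

One observation changes $T$ by at most $2b/N$. So with probability at least $1-\delta$,
\[
T\le4\Rad(\F_\Pi)+4\sqrt{\frac bN}+b\sqrt{\frac{2\log(1/\delta)}N}
\le4\Rad(\F_\Pi)+2b\sqrt{\frac{2\log(2/\delta)}N},
\]
where we used $4\sqrt b\le b\sqrt{2\log2}$ for $b\ge12$. Substituting into \eqref{eq:reduce} proves \eqref{eq:ours}.\qed

\subsubsection*{Proof of Proposition~\ref{prop:example}}

Let $X,A,U$ be independent, with $X$ and $A$ uniform on $[0,1]$, so that $\epsilon=1$. Let $U$ have a smooth density on $\mathbb R$ supported in $[0,1]$. Choose a smooth $q:[0,1]\to[0,1]$ that equals $0$ near $1/3$ and $1$ near $2/3$, and set $Y(a)=20(q(a)+U)$. Let $K$ be smooth with compact support, and let $\Pi$ consist of all Borel maps into $\{1/3,2/3\}$.

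The assumptions hold. For small $h$, we have $Y_i=Y_i(\pi(X_i))$ whenever $w_{\pi,i}>0$, so the $o(h)$ condition holds as well.

The estimate $\hat Q^h_\DRO(\pi)$ depends only on $\pi(X_1),\dots,\pi(X_N)$. Hence some maximizer equals $1/3$ off the sample, and its outcome has the law of $20U$. The constant policy $2/3$ has outcome $20+20U$, so the regret is at least $20$.

On the other hand, every function in $\F_{\Pi,x}$ or $\F_\Pi$ lies between $0$ and $K_h(1/3-A)+K_h(2/3-A)$, whose mean is at most $2$. Both Rademacher complexities are therefore at most $2$. The remaining terms of \eqref{eq:theirs} tend to zero when $h=N^{-1/5}$.\qed

\subsubsection*{Proof of Corollary~\ref{cor:cover}}

Dudley's inequality (\citealp{dudley67}; with constant $12$ for each sign, \citealp[Corollary~5.25]{vh16}) states that, for any fixed $f_1\in\F$,
\[
\E_\sigma\sup_{f\in\F}\Bigl|\frac1N\sum_i\sigma_i(f-f_1)(Z_i)\Bigr|\le\frac{24}{\sqrt N}\int_0^\infty\sqrt{\log\mathfrak N(t,\F)}\,dt .
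\]
For $\F=\F_\Pi$ the integrand vanishes when $t\ge b$, and the function $f_1$ itself contributes at most $b/\sqrt N$. Since $|w_\pi-w_{\tilde\pi}|\le L_K|\pi(X)-\tilde\pi(X)|/(h^2\epsilon)$, we have $\mathfrak N(t,\F_\Pi)\le\mathfrak N(h^2\epsilon t/L_K,\Pi)$. A change of variables gives
\[
\Rad(\F_\Pi)\le\frac{24L_K\kappa}{\sqrt Nh^2\epsilon}+\frac b{\sqrt N}.
\]
Substitute this into \eqref{eq:ours}.\qed

\end{document}
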